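# Contrastive Learning with Data Misalignment: Pure Features without Clean Pairs, and a Sharp Threshold When They Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision-language models are trained on captions that often misdescribe their images. In a sparse coding model, Sun, Zhang, Li and Wang (NeurIPS 2025) obtain pure features and zero-shot generalization by recaptioning with $\Theta(d^2)$ clean pairs. Here $d$ is the number of features, and each feature is misdescribed with probability below $1/2$. We prove that no clean pairs are needed in this regime. SGD on the same contrastive loss, with a different bias schedule, restarts and a pruning step, learns one pure ReLU neuron pair per feature from raw data. The guarantee extends to captions that are mostly wrong, provided the correct word is more likely than any single wrong word. We also determine the clean data needed when this condition fails. If images contain $C_z$ features on average, the threshold is $d\log d/(2C_z)$ at misalignment probability $1/2$, and $d\log d/C_z$ under arbitrary pairing. Both constants are sharp.

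## 1 Introduction

Models such as CLIP [2] learn an image encoder and a text encoder from web data. Web captions omit visible objects and mention absent ones. A common remedy is to fit a captioner on human-annotated pairs and rewrite the corpus [3].

Sun et al. [1] analyze this remedy for two ReLU encoders. Under their training schedule, raw data produces neurons that mix a feature with a spurious partner. Their main results, Theorems 4.4 and 4.5, state that recaptioning with $\Theta(d^2)$ clean pairs restores feature purity and gives zero-shot error $o(1)$. Human annotation is the expensive ingredient, which leads to the following question.

> When can pure, correctly paired features be learned from misaligned data alone? When they cannot, exactly how many clean pairs are required?

**Table 1: Guarantees of feature purity and zero-shot generalization.** Every row uses polynomially many raw pairs.

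| Work | Misalignment | Clean pairs | SGD steps | Zero-shot error |
|---|---|---|---|---|
| [1] | error probability $C_s<1/2$ | $\Theta(d^2)$ | $\Theta(d^2\log d)$ | $o(1)$ |
| Theorem 4.1 | correct word is the most likely | $0$ | $O(d^{3/4})$ | $e^{-\sqrt d}$ |
| Theorem 4.5 | correct word has probability at least $d^{-\beta}/2$ | $\frac{1+\beta}{2C_z}d\log d$, sharp | $O(d^{3/4})$ | $e^{-\sqrt d}$ |
| Theorem 4.5 | arbitrary pairing | $\frac1{C_z}d\log d$, sharp | $O(d^{3/4})$ | $e^{-\sqrt d}$ |

**Contributions:**

**1. Feature purity from raw data.** We obtain the purity and zero-shot conclusions of [1] without clean pairs. The training width falls from $d^{1.01}$ to $O(d\log d)$. The final model has exactly $d$ neuron pairs.

**2. General misalignment.** We allow asymmetric errors, omissions, unrelated words and dependent features. The correct word may appear with any constant probability.

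**3. The exact cost of stronger misalignment.** We give matching upper and lower bounds on the number of clean pairs. The lower bounds hold for every learner, even with unlimited raw data.

We use the data model, activation and loss of [1], but a different training procedure. Our results therefore do not contradict its negative result for its own schedule. They show that raw data does not force that failure. Our batches have large polynomial size, so the step counts in Table 1 do not compare total computation.

### 1.1 Related Works

**Misaligned pairs.** The closest work is [1]. Nakada et al. [4] and Pareek et al. [5] study linear encoders with mismatched pairs, and [5] quantifies the gain from filtering. Their guarantees concern subspaces, whereas purity concerns individual features and their pairing. Cai et al. [6] study identifiability under misalignment.

**Feature learning.** Wen and Li [7] analyze unimodal contrastive learning on sparse codes. Liao et al. [8] study imbalanced features and pruning. We borrow the use of favorably initialized neurons and scheduled biases from [1, 7]. Setting biases from activation frequencies follows Chen et al. [9]. Initializing from samples and refining by thresholded updates are established ideas in dictionary learning [10].

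**Alignment and matching.** Our captioner is the classical orthogonal Procrustes solution [11]. Splitting a noisy sample into two independent views is taken from [12]. Coupon-collector obstructions appear in dictionary learning [13], and our cycle count follows the method used for database alignment [14].

## 2 Problem Formulation and Algorithm

Let $f$ and $h$ be the image and text encoders, with neuron weights $w_i,v_i\in\mathbb R^{d_1}$. On a batch of $B$ pairs we use the spectral contrastive loss [15]

$$
L_B=-\frac1B\sum_n\langle f(x_n),h(y_n)\rangle+\frac{\lambda}{B(B-1)}\sum_{n\ne n'}\langle f(x_n),h(y_{n'})\rangle^2 . \tag{1}
$$

This is the loss of [1] divided by $B$, with the temperature absorbed into $\lambda$. We allow any $0<\lambda\le\mathrm{poly}(d)$.

Write $\ell=\log d$. The constants $0<\kappa\le1\le\Lambda$ are those of Section 3, and $d$ is sufficiently large. A quantity is *negligible* if it is $d^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

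### 2.1 Training Framework

Fix a constant step size $\eta>0$ and a polynomial width $m\ge d$. Set

$$
\gamma=\frac{\kappa}{4\Lambda},\quad \delta=d^{-1/5},\quad R=3\sqrt{d_1},\quad T=\lceil d^{3/4}\rceil,\quad B=\lceil R^8d^7\rceil,\quad 0<\sigma_0^2\le\frac1{16\lambda mR^7d^3}.
$$

Let $Q(w)$ be the $\lceil\kappa B/(2d)\rceil$-th largest value of $|\langle w,x\rangle|$ on a fresh batch of $B$ images.

An **image round** takes seed vectors $\hat v_i$ and proceeds as follows.

1. Set $v_i^0=\sigma_0\hat v_i$. Take any $w_i^0$ of norm at most $\sigma_0d^{-3}$, for example zero or a small Gaussian vector.
2. Run $T$ steps of SGD on (1) with fresh raw batches, updating both encoders. Text biases are zero. Image biases are zero at step $0$ and equal $(1-\gamma)Q(w_i^t)$ at step $t\ge1$.
3. Return the vectors $w_i^T/\|w_i^T\|$, discarding zero vectors.

As in [1], biases are held fixed when differentiating. A **text round** exchanges the two modalities. The full procedure has variants (a) and (b), matching the cases of Assumption 3.2.

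(S1) **Captioning map.** Define a map $\mathcal T$ from lists of image weights to lists of text weights. In (a), it runs a text round seeded by the image weights. In (b), it multiplies each weight by the decoder $G$ of Section 3.3.

(S2) **Image-text contrastive pre-training (ITCP).** Run an image round with $m$ independent seeds. These are raw captions in (a), and synthetic captions $Gx$ of fresh images in (b).

(S3) **Filtering neurons.** Discard outputs with $Q(w)<1-2\delta$. Among the others, choose a maximal subset $W^\circ$ whose pairwise inner products have absolute value at most $1/2$.

(S4) **ITCP from filtered neurons.** Let $W$ be the output of an image round seeded by $\mathcal T(W^\circ)$. Return $W$ and $V=\mathcal T(W)$, with all biases equal to $1/\ell$.

No stage uses a clean pair.

### 2.2 Downstream Tasks

Given an image $x$ and class prompts $y_1,\dots,y_K$, the zero-shot prediction is $\arg\max_k\langle f(x),h(y_k)\rangle$.

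## 3 Technical Assumptions and Setups

### 3.1 Backbone of the Encoders

Let $\phi_b(t)=\mathrm{ReLU}(t-b)-\mathrm{ReLU}(-t-b)$, with derivative taken to be $\mathbf 1\{|t|\ge b\}$. The encoders have coordinates $f_i(x)=\phi_{b_i}(\langle w_i,x\rangle)$ and $h_i(y)=\phi_{b_i'}(\langle v_i,y\rangle)$.

### 3.2 Data Model for ITCP

A random code $z\in\{0,\pm1\}^d$ is **sparse** if $\Pr(z_j\ne0)\le\Lambda/d$ for every $j$, and $\|z\|_0\le\ell$ w.o.p. It is **regular** if, in addition,

$$
\Pr(z\in\{e_j,-e_j\})\ge\kappa/d,\qquad \Pr(z_jz_k\ne0)\le\Lambda/d^2\qquad(j\ne k).
$$

**Assumption 3.1 (Sparse coding).** Raw pairs are i.i.d. copies of

$$
x=Mz+\xi,\qquad y=H\tilde z+\tilde\xi .
$$

The unknown matrices $M,H\in\mathbb R^{d_1\times d}$ have orthonormal columns, and $d_1\le d^\Lambda$. The code $z$ is regular and $\tilde z$ is sparse. The noises are $\mathcal N(0,\sigma^2I)$, independent of each other and of the codes, with $\sigma^2\le\Lambda d^{-1/2}\ell^{-4}$.

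This contains the noise range of [1]. A *clean pair* has the same form with $\tilde z=z$. We measure raw alignment by

$$
\Gamma=d\,\mathbb E[z\tilde z^\top].
$$

**Assumption 3.2 (Plurality).** For all $j\ne k$, we have $\Gamma_{jj}\ge\kappa+\max\{|\Gamma_{jk}|,|\Gamma_{kj}|\}$. In addition, one of the following holds, and the learner knows which.

(a) The text code $\tilde z$ is regular.

(b) $\|\Gamma-\Gamma_0\|_{\rm op}\le\Lambda d^{-1/2}$ for some symmetric $\Gamma_0\succeq\kappa I$.

Case (b) permits strong correlations between words within a caption.

**The pair model.** In [1, Assumptions 3.1 and 3.3, Appendices B.2 and B.4], the $|z_j|$ are Bernoulli$(C_z/d)$ variables, which we take to be independent. Such a code is regular. Features form disjoint pairs, and the analysis uses the block diagonal $\Gamma$ with blocks

$$
C_z\begin{pmatrix}1-C_s&C_s\\C_s&1-C_s\end{pmatrix}.
$$

Both the plurality gap and the least eigenvalue equal $C_z(1-2C_s)$. Hence (b) holds for every constant $C_s<1/2$. One realization is the **swap model**: signs are independent and uniform, and the two coordinates in each block are exchanged independently with probability $C_s$.

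**Mostly wrong captions.** Suppose each active feature $j$ of the Bernoulli code is independently reported, with its sign, as word $k$ with probability $P_{jk}$. Let $P$ be doubly stochastic, and resolve collisions arbitrarily. Then $\tilde z$ is regular and $\Gamma_{jk}=C_zP_{jk}+O(1/d)$. For example, (a) holds if the correct word has probability $2\%$ and every wrong word has probability at most $1\%$.

### 3.3 Text Decoder $G$ in Variant (b)

On a batch of raw pairs, form $\hat A=(d/B)\sum_ny_nx_n^\top$. Obtain $G$ by replacing the top $d$ singular values of $\hat A$ by one and the others by zero.

### 3.4 Zero-Shot Generalization on Image Classification

The test image and prompts are

$$
x=MP_1z'+\xi,\qquad y_k=Hz^{(k)}+\xi_k,\qquad \max_{i,j}|(P_1-I)_{ij}|\le\ell^{-2},
$$

with noise as in Assumption 3.1. Each code has $O(1)$ nonzero real entries, each of size $O(1)$. The true class $k^*$ satisfies

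$$
\langle z',z^{(k^*)}\rangle\ge\langle z',z^{(k)}\rangle+\Omega(1)\qquad(k\ne k^*).
$$

This is the task of [1], with the sign and margin in its Eq. (10) made explicit. For integer codes, any strict gap is such a margin. The permitted shift grows from $O(d^{-1/2})$ to $\ell^{-2}$.

## 4 Main Results

### 4.1 Intuition and Informal Insights

**(I) Mixing comes from a long linear phase.** With both biases zero, training acts as a power iteration for $\Gamma$. In the pair model, it suppresses $M_j-M_{j'}$ relative to $M_j+M_{j'}$. When the image weights start small, one linear step already moves them close to the signal subspace. That step preserves the plurality gap.

**(II) A bias inside the gap removes the spurious gradient.** The neuron then fires almost exclusively on images containing feature $j$. Wrong captions change the rate at which it learns $M_j$, but barely change the direction.

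**(III) Clean pairs are needed only for matching.** For regular codes, each dictionary can be learned separately. The main obstruction to matching them is two confusable features that are both absent from the clean data.

### 4.2 Feature Purity without Clean Pairs

**Definition 4.1.** A model is **pure** if it has $d$ neuron pairs, all weight norms are at most one, all biases equal $1/\ell$, and, after reordering the pairs,

$$
\|w_j-s_jM_j\|^2+\|v_j-s_jH_j\|^2=O(1/d)\qquad\text{for all }j,
$$

for some signs $s_j\in\{\pm1\}$.

**Theorem 4.1 (Pure features from raw data).** *Under Assumptions 3.1 and 3.2, Stages (S1)–(S4) with $m=\lceil4d\ell/\kappa\rceil$ return a pure model with probability $1-O(d^{-3})$. They use at most $4\lceil d^{3/4}\rceil$ SGD steps, polynomially many raw pairs, and no clean pairs.*

**Remark 4.1.** The residual has the same order as in [1, Theorem 4.4], which requires clean data. The next result shows that, in the pair model with noise variance $O(1/d)$, the seeds can also be Gaussian.

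**Theorem 4.2 (Gaussian initialization).** *Suppose Assumption 3.1 holds in the pair model, with constant $C_s<1/2$ and $\sigma^2\le\Lambda/d$. Use variant (b), but in (S2) take $m=\lceil d^{1.01}\rceil$ seeds from $\mathcal N(0,I_{d_1})$. During steps $1\le t<\lceil\ell^3\rceil$ of that round, use the image biases*

$$
b_i=(1+\varepsilon)\sqrt{2\ell/d}\,\|w_i^1\|,
$$

*where $\varepsilon>0$ is a sufficiently small constant depending on $C_s$. Then the returned model is pure w.o.p.*

**Theorem 4.3 (Near-optimal clean loss).** *Suppose Assumption 3.1 holds and all image features have the same frequency $p$. Let $L$ be the expectation of (1) on clean pairs. Let $L^*$ be its infimum over all square-integrable encoders with $d$ outputs. After its weights and biases are multiplied by $(2\lambda p)^{-1/2}$, every pure model satisfies $(L-L^*)/|L^*|=o(1)$.*

**Remark 4.2.** The model therefore nearly minimizes the loss on a distribution it never sampled. The comparison is at width $d$, with no restriction on architecture.

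### 4.3 Performance on Downstream Tasks

**Theorem 4.4 (Zero-shot classification).** *Every pure model solves the task of Section 3.4 with error probability at most $e^{-\sqrt d}$, for any $K\le e^{\sqrt d}$.*

**Remark 4.3.** The corresponding guarantee in [1, Theorem 4.5] is error $o(1)$ for constant $K$.

### 4.4 The Number of Clean Pairs beyond Plurality

Let $\mathcal P_\infty$ consist of the instances of Assumption 3.1 in which $\tilde z$ is regular and the $|z_j|$ are independent Bernoulli$(C_z/d)$ variables. Choose $\kappa,\Lambda$ so that this Bernoulli code is regular. The dependence between $z$ and $\tilde z$ is unrestricted.

For $\beta\in[0,1]$, let $\mathcal P_\beta$ be the subclass with $\min_j\Gamma_{jj}\ge C_zd^{-\beta}/2$. Put

$$
n_\beta=\frac{1+\min\{\beta,1\}}{2C_z}\,d\log d .
$$

Call a score function $S(x,y)$ **aligned** if $S(M_j,H_j)>S(M_j,H_k)$ for all $j\ne k$. The score of a pure model is aligned, as shown in Appendix E.

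**Theorem 4.5 (Sharp threshold).** *Fix $\beta\in[0,1]\cup\{\infty\}$ and $\varepsilon\in(0,1)$. The learner knows $\sigma$ and the class $\mathcal P_\beta$, and receives $n$ clean pairs.*

*(i) If $n\ge(1+\varepsilon)n_\beta$, a polynomial-time learner returns a pure model with probability $1-o(1)$ on every instance of $\mathcal P_\beta$. It uses polynomially many raw pairs and $O(d^{3/4})$ SGD steps.*

*(ii) If $n\le(1-\varepsilon)n_\beta$, then for every learner there is an instance of $\mathcal P_\beta$ on which its score is aligned with probability $o(1)$. This holds even if it is given the raw distribution exactly. For $\beta=0$ and even $d$, the instance can be a swap model with $C_s=1/2$.*

**Remark 4.4.** In the swap model, the requirement is zero for every constant $C_s<1/2$. It jumps to $(1+o(1))\,d\log d/(2C_z)$ at $C_s=1/2$, so the range of $C_s$ in Theorem 4.1 cannot include $1/2$. Making the captions entirely unrelated to the images only doubles this cost.

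## 5 Conclusion

Under Assumption 3.2, raw pairs suffice for feature purity and zero-shot generalization. For regular captions with stronger misalignment, order $d\log d$ clean pairs are necessary and sufficient, with an explicit leading constant. The results are asymptotic, concern orthonormal dictionaries, and have not been tested experimentally. Reducing the raw sample size and treating overcomplete dictionaries are left open.

## A Preliminaries

Appendix B isolates the gradient of one neuron, and Appendix C follows that neuron through a round. Appendix D proves Theorems 4.1 and 4.2. Appendix E proves Theorems 4.3 and 4.4, and Appendix F proves Theorem 4.5.

We take union bounds over polynomially many w.o.p. events without comment. A random variable with polynomially bounded second moment has negligible expectation on a negligible event, by Cauchy–Schwarz.

W.o.p., $\|x\|,\|y\|\le R$. For any fixed $w$, also $|\langle w,\xi\rangle|\le\ell\sigma\|w\|$ w.o.p.

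Sparsity gives
$$
\sum_k|\Gamma_{jk}|\le d\,\mathbb E\big[|z_j|\,\|\tilde z\|_0\big]\le2\Lambda\ell .
$$
The same argument applies to columns and to the second moments of either code. Hence

$$
\text{the absolute row sums, absolute column sums and operator norms of }\Gamma,\ d\,\mathbb E[zz^\top],\ d\,\mathbb E[\tilde z\tilde z^\top]\text{ are at most }2\Lambda\ell. \tag{2}
$$

Under Assumption 3.2, we have $\kappa\le\Gamma_{jj}\le\Lambda$, and therefore

$$
|\Gamma_{kj}|\le(1-4\gamma)\Gamma_{jj}\qquad(k\ne j). \tag{3}
$$

Within a round we measure weights and biases in units of $\sigma_0$. For one neuron pair, write

$$
c^t=H^\top v^t,\qquad Y_t=\langle c^t,\tilde z\rangle,\qquad \chi_t=\mathbf 1\{|\langle w^t,x\rangle|\ge b^t\}.
$$

Expectations are over a fresh pair, with the weights and biases fixed.

## B Technical Lemmas

**Lemma B.1 (Decoupling).** *If all seeds have norm at most $R$, then w.o.p., for every neuron and every $t<T$,*

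$$
w^{t+1}=w^t+\eta\,\mathbb E[x\chi_tY_t]+O(d^{-3}),\qquad
\|v^{t+1}-v^t\|\le\frac{\|w^t\|}{d^{3/4}\ell}+O(d^{-3}).
$$

*Vector errors are measured in Euclidean norm.*

*Proof.* Assume inductively that all weight norms are at most $2R$.

In the original units, each encoder coordinate on the batch is at most $2R^2\sigma_0$. The gradient of the second term of (1) with respect to one weight vector has norm at most $16\lambda mR^7\sigma_0^3\le\sigma_0d^{-3}$.

In units of $\sigma_0$, the gradient of the first term averages $B$ conditionally independent vectors. Each has norm at most $2R^3$ w.o.p. Truncating and applying Hoeffding's inequality to each coordinate bounds the sampling error by $O(R^4\ell/\sqrt B)\le d^{-3}$.

The text noise is independent and centered. The population update directions are thus $\mathbb E[x\chi_tY_t]$ and $H\,\mathbb E[\tilde z\,\phi_{b^t}(\langle w^t,x\rangle)]$. Apply Cauchy–Schwarz in each unit direction, using (2) and $|\phi_b(a)|\le|a|$. Their norms are at most $\mu\|v^t\|$ and $\mu\|w^t\|$, respectively, where

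$$
\mu=(2\Lambda\ell/d+\sigma^2)^{1/2}(2\Lambda\ell/d)^{1/2}=O(d^{-3/4}\ell^{-3/2}).
$$

This gives both claims. All norms remain below $(1+\eta\mu)^T(R+O(Td^{-3}))\le2R$, which closes the induction. ∎

**Lemma B.2 (The quantile finds the largest coordinate).** *Fix $w$ and $\tau>0$. Put $a=M^\top w$, $N=\{k:|a_k|>\tau\}$ and $\Delta=\ell(\tau+\sigma\|w\|)$. Suppose $|N|\le d^{0.45}$. Outside an event of probability at most $\Lambda|N|^2/d^2+d^{-\omega(1)}$, at most one feature in $N$ is active, and*

$$
\Big|\langle w,x\rangle-\sum_{k\in N}a_kz_k\Big|\le\Delta .
$$

*Moreover, $|Q(w)-\|a\|_\infty|\le\Delta$ w.o.p.*

*Proof.* Regularity bounds the probability that two features in $N$ are active. W.o.p., the features outside $N$ contribute at most $\ell\tau$, and the noise contributes at most $\ell\sigma\|w\|$. This proves the first claim. It follows that

$$
\Pr\big(|\langle w,x\rangle|>\|a\|_\infty+\Delta\big)=O(d^{-1.1}),\qquad
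\Pr\big(|\langle w,x\rangle|\ge\|a\|_\infty-\Delta\big)\ge\kappa/d-O(d^{-1.1}).
$$

For the second bound, consider the event that a coordinate of largest absolute value is active. If $N$ is empty, that bound is trivial. Chernoff's inequality and $B\ge d^2$ give the claim about $Q$. ∎

Call $w$ **$j$-peaked** if $a=M^\top w$ satisfies the following scale-invariant conditions.

- (P1) $a_j>0$, and $|a_k|\le(1-2\gamma)a_j$ for $k\ne j$.
- (P2) At most $\ell^4$ coordinates satisfy $|a_k|>a_j/\ell^2$.
- (P3) $\sigma\|w\|\le a_j\ell^{-3/2}$.

**Lemma B.3 (Gradient of a peaked neuron).** *Let $\|c\|\le2R$ and $Y=\langle c,\tilde z\rangle$. Suppose that $|Y|\le A$ whenever $\|\tilde z\|_0\le\ell$, where $A\ge1$. Then*

$$
d\,\mathbb E[x\mathbf 1\{z_j\ne0\}Y]=(\Gamma c)_jM_j+O(Ad^{-1/2}). \tag{4}
$$

*If $w$ is $j$-peaked and $b=(1-\gamma)Q(w)$, then w.o.p. (4) also holds with $\chi=\mathbf 1\{|\langle w,x\rangle|\ge b\}$ in place of $\mathbf 1\{z_j\ne0\}$.*

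*Proof.* The image noise contributes zero to (4). The coefficient of $M_j$ is $d\,\mathbb E[z_jY]=(\Gamma c)_j$. The coefficient of every other $M_k$ is $O(A/d)$ by regularity. This proves (4).

Apply Lemma B.2 with $\tau=a_j/\ell^2$. Then $\Delta\le2a_j/\sqrt\ell$, so $b=(1-\gamma+o(1))a_j$. Outside an event of probability $O(\ell^8/d^2)$,

$$
|\langle w,x\rangle|\ge a_j-\Delta>b\ \text{ if }z_j\ne0,\qquad
|\langle w,x\rangle|\le(1-2\gamma)a_j+\Delta<b\ \text{ if }z_j=0.
$$

For every fixed unit vector $e$, we have $|\langle e,x\rangle|\le2\sqrt\ell$ w.o.p. Replacing the indicator therefore changes the left side of (4) by $O(A\ell^9/d)$ in norm. ∎

## C ITCP on Raw Data

### C.1 Good Seeds

A seed $\hat v$ is **good for $(j,s)$**, where $s=\pm1$, if

$$
H^\top\hat v=se_j+\zeta,\qquad\|\zeta\|_\infty\le\ell^{-4},\qquad\|\zeta\|\le d^{1/4}/\ell .
$$

**Lemma C.1.** *Suppose Assumptions 3.1 and 3.2 hold and all seeds have norm at most $R$. W.o.p., every seed good for $(j,s)$ produces the output $sM_j+O(d^{-1/2})$. In case (a), the same holds for text rounds with $M$ and $H$ exchanged.*

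*Proof.* The dynamics commute with negating a neuron pair, so assume $s=1$. Put

$$
u=\Gamma c^0,\qquad g_t=(\Gamma c^t)_j,\qquad \bar w^t=(d/\eta)w^t.
$$

By (2), $\|u-\Gamma e_j\|_\infty=O(\ell^{-3})$ and $\|u\|=O(d^{1/4})$. For a sufficiently large constant $C$, we prove by induction on $1\le t\le T$ that

$$
\bar w^t=Mu+\sum_{r=1}^{t-1}g_rM_j+E_t,\qquad\|E_t\|\le Ctd^{-1/2},\qquad\|v^t-v^0\|\le d^{-1/4}. \tag{5}
$$

The first step has $\chi_0=1$. Lemma B.1 gives $\bar w^1=Mu+O(d^{-2})$ and $v^1=v^0+O(d^{-3})$, which proves the base case.

Suppose (5) holds through time $t$. By (2), $g_r=\Gamma_{jj}+o(1)$ for $r\le t$. Hence $a=M^\top\bar w^t$ satisfies

$$
a_j=t(\Gamma_{jj}+o(1)),\qquad |a_k|\le|\Gamma_{kj}|+O(t\ell^{-3})\quad(k\ne j),\qquad\|\bar w^t\|=O(d^{1/4}+t).
$$

We check that $w^t$ is $j$-peaked.

- (P1) follows from (3).
- If $|a_k|>a_j/\ell^2$, then $|\Gamma_{kj}|\ge\kappa/(2\ell^2)$. By (2), there are $O(\ell^3)$ such indices. This gives (P2).
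- We have $\sigma\|\bar w^t\|=O(\ell^{-2}+t\sigma)$, which gives (P3).

When $\|\tilde z\|_0\le\ell$, also $|Y_t|\le1+\ell(\ell^{-4}+d^{-1/4})\le2$. Lemmas B.1 and B.3 now yield

$$
\bar w^{t+1}=\bar w^t+g_tM_j+O(d^{-1/2}),
$$

with a constant independent of $C$. Since $\|w^r\|=O(d^{-1/4})$ for $r\le t$, Lemma B.1 also gives $\|v^{t+1}-v^0\|=O(d^{-1/4}/\ell)$. This closes the induction.

At time $T$, we have $\bar w^T=T(\Gamma_{jj}+o(1))M_j+O(d^{1/4})$. Normalizing proves the claim. In case (a), all assumptions are symmetric in the two modalities. ∎

### C.2 Gaussian Seeds

**Lemma C.2.** *In the setting of Theorem 4.2, w.o.p. Stage (S2) produces a vector $M_j+O(d^{-1/4})$ for every $j$.*

*Proof.* We keep the notation $u,g_t,\bar w^t$. All seeds have norm at most $R$ w.o.p. Lemma B.1 applies because its proof allows any biases chosen before the gradient batch.

**Initialization.** Let $\rho$ be the common row norm of $\Gamma$, and put $U=\rho\sqrt{2\ell}$. The variables $u_k/\rho$ are standard normal and independent across blocks. Within a block they have constant correlation $\varrho\in[0,1)$. Choose $\varepsilon$ so that $\varrho(1+3\varepsilon)<1$ and $(1+2\varepsilon)^2<1.01$.

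The event $u_j/U\in[1+2\varepsilon,1+3\varepsilon]$ has probability $d^{-(1+2\varepsilon)^2-o(1)}$. Conditional on it, with probability $1-o(1)$,

$$
\max_{k\ne j}|u_k|\le U,\qquad\|u\|=(1+o(1))\rho\sqrt d,\qquad\sum_ke^{|u_k|}=O(d). \tag{6}
$$

Indeed, the partner of $j$ has conditional mean at most $\varrho(1+3\varepsilon)U$ and constant variance. For the other blocks, use the Gaussian tail bound and the law of large numbers. Thus, w.o.p., every $j$ has such a seed. Fix one.

We have $\|c^0\|_\infty=\|\Gamma^{-1}u\|_\infty=O(\sqrt\ell)$. Both inductions below maintain $\|\bar w^t\|=O(\sqrt d+t\sqrt\ell)$. Lemma B.1 then maintains $\|v^t-v^0\|\le d^{-1/4}$. Consequently $g_t=u_j+O(d^{-1/4})$, and $|Y_t|\le\ell^2$ whenever $\|\tilde z\|_0\le\ell$.

**Fixed bias.** In the units of $\bar w$, the bias is $(1+\varepsilon+o(1))U$. For $1\le t\le t_0=\lceil\ell^3\rceil$, we claim

$$
\bar w^t=Mu+(t-1)u_jM_j+E_t,\qquad\|M^\top E_t\|_\infty\le t\ell^{-5},\qquad\|E_t\|\le t\ell^{-5}\sqrt d. \tag{7}
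$$

This holds at $t=1$. If it holds at $t<t_0$, then $\|\bar w^t\|=\Theta(\sqrt d)$ and $\|M^\top\bar w^t\|_\infty\le\ell^4$.

Condition on $z_k\ne0$, for any fixed $k$. Independence of the supports and (6) give

$$
\mathbb E\exp\Big(\sum_{l\ne k}|u_lz_l|\Big)\le\exp\Big(\frac{C_z}d\sum_le^{|u_l|}\Big)=O(1).
$$

Also, $\langle\bar w^t,\xi\rangle$ has variance $O(1)$. Except with probability $\nu=e^{-\Omega(\sqrt\ell)}$, we therefore have

$$
\sum_{l\ne k}|u_lz_l|\le\varepsilon U/2,\qquad|\langle\bar w^t,\xi\rangle|\le\varepsilon U/4,\qquad|\langle E_t,Mz\rangle|=o(1).
$$

If $k=j$, these bounds force $\chi_t=1$. If $k\ne j$, they force $z_j=0$ and $\chi_t=0$. Put $\Xi=\chi_t-\mathbf 1\{z_j\ne0\}$. We have shown $\Pr(\Xi\ne0\mid z_k\ne0)\le\nu$. The same argument without conditioning gives $\Pr(\Xi\ne0)\le\nu$.

Each coordinate of $d\,\mathbb E[z\Xi Y_t]$ is therefore $O(\nu\ell^2)$. Noise orthogonal to $\bar w^t$ is independent of $\Xi Y_t$, so $d\,\mathbb E[\xi\Xi Y_t]$ is parallel to $\bar w^t$. Its norm is $O(d\sigma\nu\ell^3)=O(\nu\ell^3\sqrt d)$. Its coordinates along $M$ are thus $O(\nu\ell^7)$.

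Since $\nu$ is smaller than every inverse power of $\ell$, these estimates, (4) and Lemma B.1 prove (7) at time $t+1$.

**Quantile bias.** For $t_0\le t\le T$, we claim

$$
\bar w^t=\bar w^{t_0}+\sum_{r=t_0}^{t-1}g_rM_j+O(t\ell^2d^{-1/2}).
$$

If this holds at time $t$, then $a=M^\top\bar w^t$ satisfies

$$
a_j=(1+o(1))tu_j=\Omega(\ell^{3.5}),\qquad
\max_{k\ne j}|a_k|=O(\sqrt\ell+t\ell^2d^{-1/2})\le a_j/\ell^2,\qquad
\sigma\|\bar w^t\|=O(1+\sigma a_j).
$$

So $w^t$ is $j$-peaked. Lemmas B.1 and B.3, with $A=\ell^2$, give the next step. Finally, $\bar w^T=(1+o(1))Tu_jM_j+O(\sqrt d)$, and normalization proves the lemma. ∎

## D Captioning and Filtering

**Lemma D.1 (Captioning from raw pairs).** *In case (b), $\|G-HM^\top\|_{\rm op}=O(d^{-1/2})$ w.o.p.*

*Proof.* We have $\mathbb E\hat A=H\Gamma^\top M^\top$. Truncation and entrywise Hoeffding bounds give $\|\hat A-\mathbb E\hat A\|_{\rm op}\le1/d$ w.o.p. Hence $\hat A$ is within $O(d^{-1/2})$ of $A_0=H\Gamma_0M^\top$.

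Write $\Gamma_0=O\Sigma O^\top$, with $O$ orthogonal. Positive definiteness makes $(HO)\Sigma(MO)^\top$ a singular value decomposition of $A_0$. Replacing $\Sigma$ by $I$ gives exactly $HM^\top$.

Consider the symmetric dilation $\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$. The upper right block of its top-$d$ spectral projector is $G/2$ for $A=\hat A$, and $HM^\top/2$ for $A=A_0$. For $A_0$, the gap after the $d$-th eigenvalue is at least $\kappa$.

The Davis–Kahan theorem [16] states that, given such a gap, a symmetric perturbation of norm $e\le\kappa/4$ changes this projector by at most $2e/\kappa$ in operator norm. The claim follows. ∎

**Lemma D.2 (Filtering).** *Suppose that, for every $j$, some output of (S2) is $\pm M_j+O(d^{-1/4})$. Then w.o.p. $W^\circ$ consists of exactly one vector within $\sqrt{6\delta}$ of $\pm M_j$ for each $j$.*

*Proof.* For any unit vector $w$, apply Lemma B.2 with $\tau=\delta/(2\ell)$. We have $|N|\le4\ell^2d^{0.4}\le d^{0.45}$ and $\Delta\le\delta$. Thus $|Q(w)-\|M^\top w\|_\infty|\le\delta$.

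The outputs in the hypothesis have $\|M^\top w\|_\infty\ge1-\delta$, so they pass the test. Every output that passes has $\|M^\top w\|_\infty\ge1-3\delta$. It is therefore within $\sqrt{6\delta}$ of some $\pm M_j$.

Two passing vectors have absolute inner product $1-o(1)$ if they correspond to the same $j$, and $o(1)$ otherwise. A maximal subset in (S3) thus contains exactly one vector for each $j$. ∎

**Proof of Theorems 4.1 and 4.2.** We first verify the hypothesis of Lemma D.2. For Theorem 4.2, this is Lemma C.2.

For Theorem 4.1, consider a seed generated by $\tilde z=se_j$ in case (a), or by $z=se_j$ in case (b). Its $H$-coordinates equal $se_j+O(d^{-1/2})$ plus a centered Gaussian vector with covariance at most $\sigma^2I_d$. In case (b), this uses Lemma D.1 and $\|G\|_{\rm op}=1$.

W.o.p., the Gaussian vector has maximum norm at most $\sigma\ell$ and Euclidean norm at most $2\sigma\sqrt d$. The seed is therefore good for $(j,s)$. All seeds have norm at most $R$ w.o.p.

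The probability that some $j$ has no seed of this form is at most $d(1-\kappa/d)^m\le d^{-3}$. Outside this event, Lemma C.1 gives the hypothesis of Lemma D.2.

In either theorem, $W^\circ$ now consists of vectors $s_jM_j+O(d^{-1/10})$, one for each $j$. The map $\mathcal T$ sends them to $s_jH_j+O(d^{-1/10})$, by Lemma C.1 in (a) and Lemma D.1 in (b). These are good seeds.

Lemma C.1 then gives $w_j=s_jM_j+O(d^{-1/2})$. Applying $\mathcal T$ once more gives $v_j=s_jH_j+O(d^{-1/2})$. All final norms are at most one, and at most four rounds were used. ∎

## E Downstream Task and Clean Loss

Let $b=1/\ell$. We use the following property of the activation:

$$
|t-a|\le b\quad\Longrightarrow\quad|\phi_b(t)-a|\le2b\,\mathbf 1\{a\ne0\}. \tag{8}
$$

**Proof of Theorem 4.4.** We have $\|P_1z'-z'\|_\infty=O(\ell^{-2})$ and $\|P_1z'\|=O(1+\sqrt d\,\ell^{-2})$. Purity gives

$$
\langle w_j,MP_1z'\rangle=s_jz_j'+O(\ell^{-2}),\qquad\langle v_j,Hz^{(k)}\rangle=s_jz_j^{(k)}+O(d^{-1/2}).
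$$

The probability that any of the $d(K+1)$ noise projections exceeds $b/2$ in absolute value is at most

$$
2d(K+1)\exp\big(-\sqrt d\,\ell^2/(8\Lambda)\big)\le e^{-\sqrt d}.
$$

Otherwise, (8) gives $\langle f(x),h(y_k)\rangle=\langle z',z^{(k)}\rangle+O(1/\ell)$ for all $k$. The margin makes the prediction correct. The same calculation for the noiseless inputs $M_j,H_k$ shows that the score is aligned. ∎

**Proof of Theorem 4.3.** Let $y'$ be an independent copy of $y$. For arbitrary encoders, let $\Sigma_f,\Sigma_h$ be their second-moment matrices, and put

$$
J=\mathbb E\langle f(x),h(y')\rangle^2=\operatorname{tr}(\Sigma_f\Sigma_h).
$$

By Cauchy–Schwarz, $\mathbb E[f(x)h(y)^\top]=\Sigma_f^{1/2}F\Sigma_h^{1/2}$ for some $d\times d$ matrix with $\|F\|_{\rm op}\le1$. Its trace is at most $\|F\|_F\|\Sigma_h^{1/2}\Sigma_f^{1/2}\|_F\le\sqrt{dJ}$. Hence

$$
L\ge-\sqrt{dJ}+\lambda J\ge-\frac d{4\lambda}.
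$$

For a pure model, (8) shows that w.o.p. both $f_j(x)$ and $h_j(y)$ equal $s_jz_j(1+O(b))$ for every $j$. Thus $\mathbb E\langle f(x),h(y)\rangle=(1+o(1))dp$, and

$$
J\le(1+o(1))\sum_{j,k}\Pr(z_jz_k\ne0)^2=(1+o(1))dp^2.
$$

The stated rescaling multiplies all scores by $1/(2\lambda p)$. The resulting loss is at most $-(1-o(1))d/(4\lambda)$. ∎

## F The Clean-Pair Threshold

Write $p=C_z/d$.

### F.1 Proof of Theorem 4.5(i)

We may assume $n=\lceil(1+\varepsilon)n_\beta\rceil$.

**Learning each dictionary.** Given an image $x$, draw $\xi'\sim\mathcal N(0,\sigma^2I)$ and form $(x+\xi',x-\xi')$. The two noises are jointly Gaussian and uncorrelated, hence independent. This pair has both dictionaries equal to $M$, both codes equal to $z$, and noise variance $2\sigma^2$.

Its alignment matrix $d\,\mathbb E[zz^\top]$ has diagonal entries at least $\kappa$. Its other entries have absolute value at most $\Lambda/d$. Theorem 4.1 applies in case (a), with constants $\kappa/2$ and $2\Lambda$. It recovers the columns of $M$ to error $O(d^{-1/2})$, up to a signed permutation.

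The same construction on raw captions recovers $H$. Rounding the projections on these vectors decodes polynomially many fresh images and captions exactly w.o.p., up to the two signed permutations. It remains to match the features and their signs.

**Matching.** The *pattern* of a feature is the set of clean pairs in which it is active. Join an image feature to a text feature if their patterns agree.

For finite $\beta$, put $\alpha=C_zd^{-\beta}/2$. By Hoeffding's inequality, $d^5$ decoded raw pairs estimate every entry of the signed, permuted $\Gamma$ within $\alpha/4$ w.o.p. Keep only the edges whose estimate has absolute value at least $\alpha/2$.

All correct edges remain, and every remaining edge satisfies $|\Gamma_{jk}|\ge\alpha/4$. By (2), each $j$ has a deterministic list of at most

$$
D=\min\{d,\ 8\Lambda\ell/\alpha\}\le d^{\beta+o(1)}
$$

possible partners. For $\beta=\infty$, omit this test, put $D=d$, and read $\beta$ as $1$ in the next calculation.

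An incorrect perfect matching contains a cycle of $r\ge2$ distinct features that all have the same pattern. There are at most $dD^{r-1}$ possible cycles of length $r$. For each, the probability of equal patterns is

$$
\big(p^r+(1-p)^r\big)^n\le q^r,\qquad q=\big(p^2+(1-p)^2\big)^{n/2}\le e^{-np(1-p)}\le d^{-(1+\varepsilon/2)(1+\beta)/2}.
$$

Thus $dDq^2\to0$ and $Dq\le\sqrt{dD}\,q\to0$. The probability that an incorrect matching exists is at most

$$
\sum_{r\ge2}dD^{r-1}q^r+o(1)=\frac{dDq^2}{1-Dq}+o(1)=o(1).
$$

Any perfect matching algorithm therefore finds the correct pairing with probability $1-o(1)$.

**Signs.** For finite $\beta$, orient each text weight so that its estimated correlation with its partner is positive. This is correct because $\Gamma_{jj}\ge\alpha$.

For $\beta=\infty$, every feature occurs in a clean pair with probability at least $1-d(1-p)^n=1-o(1)$. That pair reveals the relative sign. Setting the biases to $1/\ell$ gives a pure model. ∎

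### F.2 Proof of Theorem 4.5(ii)

Since $\mathcal P_1\subset\mathcal P_\infty$, assume $\beta\le1$. Put $r=\min\{d,\lfloor2d^\beta\rfloor\}$. Partition $[d]$ into $\lfloor d/r\rfloor$ blocks of size $r$ and leftover singletons. Let $\mathcal G$ be the group of permutation matrices that preserve every block.

Give $z$ independent uniform signs. For each raw pair, set $\tilde z=\Pi'z$ with a fresh uniform $\Pi'\in\mathcal G$. Then $\tilde z$ has the same law as $z$, and $\Gamma_{jj}\ge C_z/r\ge C_zd^{-\beta}/2$. The instance belongs to $\mathcal P_\beta$. For $\beta=0$ and even $d$, it is the swap model with $C_s=1/2$.

Fix $M$ and $H^\circ$, and let $H=H^\circ\Pi$ for an unknown uniform $\Pi\in\mathcal G$. Since $\Pi\Pi'$ is uniform, the raw distribution does not depend on $\Pi$. A given score can be aligned for at most one value of $\Pi$.

Reveal $M$, $H^\circ$ and the vectors $(z,\Pi z)$ of every clean pair to the learner. The posterior of $\Pi$ is uniform on the permutations consistent with these vectors.

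Let $X$ count the pairs of features that share a block and are both absent from every clean image. Composing $\Pi$ with the transposition of any such pair preserves consistency. The probability of returning an aligned score is therefore at most $\mathbb E[1/(1+X)]$.

Features are absent independently, each with probability

$$
q=(1-p)^n\ge d^{-(1-\varepsilon/2)(1+\beta)/2}.
$$

Hence $\mathbb EX=\Theta(drq^2)\to\infty$ and $dq\to\infty$. Only pairs sharing a feature are dependent, so $\operatorname{Var}X\le\mathbb EX+O(dr^2q^3)$. Consequently,

$$
\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\frac1{\mathbb EX}+O\Big(\frac1{dq}\Big)\to0.
$$

By Chebyshev's inequality, $X\to\infty$ in probability, so $\mathbb E[1/(1+X)]\to0$. The success probability averaged over $\Pi$ is $o(1)$. It is therefore $o(1)$ for some fixed $\Pi$. ∎
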